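\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\mathrm d}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\Par}{\mathsf P}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\GS}{\mathsf{GS}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\val}{\operatorname{val}}
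\newcommand{\sign}{\operatorname{sign}}
\newcommand{\bsig}{\boldsymbol\sigma}
\newcommand{\bd}{\boldsymbol d}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bh}{\boldsymbol h}
\newcommand{\bmm}{\boldsymbol m}
\newcommand{\bn}{\boldsymbol n}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}

\title{Optimizing Ising Spin Glasses with External Field\\ to Within $O(\sqrt N)$ of the Algorithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximization of Ising mixed $p$-spin Hamiltonians with Gaussian disorder and an external field, in finite dimension $N$. Sellke proved that message passing reaches energy $\ALG-\eps$ per spin as $N\to\infty$ with $\eps$ fixed, provided that the extended Parisi functional has a minimizer and that the associated PDE solution is available through an oracle.

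For every mixture and every deterministic external field of bounded mean square, we give an algorithm which reaches $\ALG-\eps$ with probability at least $1-Ce^{-cN\eps^2}$, for all $N$ and all $\eps\in(0,1)$. It needs neither a minimizer nor the oracle, and its number of gradient evaluations and real arithmetic operations is polynomial in $N$ and $1/\eps$. In particular total energy $N\cdot\ALG-O(\sqrt N)$ is reached at polynomial cost. For even mixtures in a non-zero constant field, when $\ALG$ equals the ground state energy, no algorithm improves the order of this error or of the exponent $N\eps^2$. By a theorem of Lopatto, the latter class includes the Sherrington--Kirkpatrick model.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Mean field spin glasses are among the few families of random non-convex functions for which the performance of efficient optimization algorithms is described by an exact formula. This formula is asymptotic: one fixes an accuracy $\eps$ and then lets the dimension $N$ grow. In this paper we ask how small $\eps$ may be at a given $N$, and with what probability that accuracy is reached.

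Let $\Sigma_N=\{-1,1\}^N$. A \emph{mixture} is a non-zero power series $\xi(t)=\sum_{p\ge2}c_p^2t^p$, with $c_p\geq 0$ and radius of convergence larger than $1$. Given an external field $\bh\in\R^N$ and independent standard Gaussians $g_{i_1,\dots,i_p}$, the Hamiltonian is
\[
H_N(\bx)=\sum_{i=1}^Nh_ix_i+\wt H_N(\bx),\qquad
\wt H_N(\bx)=\sum_{p\ge2}\frac{c_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p=1}^Ng_{i_1,\dots,i_p}x_{i_1}\cdots x_{i_p}.
\]
The case $\xi(t)=t^2/2$ is the Sherrington--Kirkpatrick (SK) model \cite{SK75}. The limit of $\max_{\Sigma_N}H_N/N$ is given by the Parisi formula \cite{Tal06,Pan14,AC17}.

Algorithms for this problem begin with the work of Subag \cite{Sub21} on spherical models and of Montanari \cite{Mon19} on the SK model. El Alaoui, Montanari and Sellke \cite{AMS21} extended Montanari's incremental approximate message passing (AMP) to general mixtures, and expressed its energy $\ALG$ through a relaxation of the Parisi formula. Sellke \cite{Sel21} allowed an external field by adding a first phase which locates the root of the tree of states. For even mixtures, Huang and Sellke \cite{HS21} proved that algorithms with Lipschitz dependence on the disorder cannot exceed $\ALG$. The analyses in \cite{Mon19,AMS21,Sel21} use state evolution for a fixed number of iterations, so they do not say how large $N$ must be in terms of $\eps$.

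Quantitative results are known for the SK model without external field. The Hessian ascent of Jekel, Sandhu and Shi \cite{JSS25} has a guarantee once $N$ is exponential in a power of $1/\eps$. The closest work to ours is that of Herman, Chakrabarti, Kim and Ozgul \cite{HCKO26}. They assume the full support identity for the Parisi minimizer (established in \cite{Che26}) and oracle access to the Parisi PDE solution. With $O(N^2/\eps)$ operations they then obtain a $(1-\eps)$-approximation with probability $1-\alpha$ whenever $N\ge C\eps^{-2}\log^2(e/\eps)\log(C/\alpha)$. This corresponds to a total error $O(\sqrt N\log N)$.

We prove a finite size guarantee for every mixture, with external field, under the weaker condition $N\ge C\eps^{-2}\log(C/\alpha)$. It requires no hypothesis on the Parisi minimizer and no oracle. We also show that this condition on $N$ cannot be improved in general.

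\subsection{Optimizing Ising Spin Glasses in Finite Dimension}

Let $\mathscr L$ be the set of right-continuous $\gamma:[0,1)\to[0,\infty)$ such that $\xi''\gamma$ is integrable and has bounded variation on $[0,t]$ for each $t<1$. Let $\mathscr U\subset\mathscr L$ consist of the non-decreasing elements. For $\gamma\in\mathscr L$ let $\Phi_\gamma$ solve the Parisi PDE
\begin{equation}\label{eq:pde}
\partial_t\Phi_\gamma+\frac{\xi''(t)}2\Big(\partial_{xx}\Phi_\gamma+\gamma(t)(\partial_x\Phi_\gamma)^2\Big)=0,\qquad \Phi_\gamma(1,x)=|x|.
\end{equation}
For a probability law $\cL$ on $\R$ with finite second moment, set
\begin{gather*}
\Par(\gamma)=\E^{h\sim\cL}[\Phi_\gamma(0,h)]-\frac12\int_0^1t\xi''(t)\gamma(t)\,\de t,\\
\GS(\xi,\cL)=\inf_{\gamma\in\mathscr U}\Par(\gamma),\qquad\ALG(\xi,\cL)=\inf_{\gamma\in\mathscr L}\Par(\gamma).
\end{gather*}
When the $h_i$ are i.i.d.\ with law $\cL$, the ratio $\max_{\Sigma_N}H_N/N$ converges in probability to $\GS(\xi,\cL)$, and the infimum over $\mathscr U$ is attained \cite{AC17,CHL18}. The result we improve is the following.

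\begin{theorem}[{\cite[Theorem 3 and Lemma 1.4]{Sel21}}]\label{thm:old}
Let the $h_i$ be i.i.d.\ with law $\cL$, and assume that $\Par$ has a minimizer $\gamma_*$ in $\mathscr L$. For each fixed $\eps>0$, an AMP algorithm with $O_\eps(1)$ evaluations of $\nabla\wt H_N$ and oracle access to $\Phi_{\gamma_*}$ and its derivatives finds $\bsig\in\Sigma_N$ with $H_N(\bsig)/N\ge\ALG(\xi,\cL)-\eps$, with probability tending to $1$ as $N\to\infty$.
\end{theorem}

We count real arithmetic operations, comparisons, square roots, and draws of uniform or Gaussian variables at unit cost. Values of $\xi'$, of the Gaussian density and of its quantiles are treated as known. For polynomial $\xi$, an evaluation of $H_N$ or $\nabla\wt H_N$ takes time linear in the number of disorder coefficients. Write $\cL_{\bh}=\frac1N\sum_i\delta_{h_i}$ for the empirical law of the field. Probabilities refer to both the disorder and the randomness of the algorithm. Our main result is as follows.

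\begin{theorem}\label{thm:main}
Fix a mixture $\xi$ and $K>0$. There are $C,c>0$, depending only on $(\xi,K)$, and a randomized algorithm with the following property. For every $N\ge1$, every $\eps\in(0,1)$ and every deterministic $\bh$ with $\frac1N\sum_ih_i^2\le K^2$, its output $\bsig\in\Sigma_N$ satisfies
\[
\PP\left[\frac{H_N(\bsig)}N\ge\ALG(\xi,\cL_{\bh})-\eps\right]\ge1-Ce^{-cN\eps^2}.
\]
The algorithm solves one linear program, which does not involve the disorder, in time polynomial in $1/\eps$ and $\log N$. Apart from this it uses at most $C/\eps$ evaluations of $\nabla\wt H_N$ and $CN/\eps^2$ other operations.
\end{theorem}

Since the constants do not depend on $\eps$, we may take $\eps$ of order $N^{-1/2}$.

\begin{corollary}\label{cor:sqrt}
For every mixture $\xi$, an algorithm with $O(\sqrt N)$ evaluations of $H_N$ and $\nabla\wt H_N$ and $\mathrm{poly}(N)$ other operations outputs $\bsig\in\Sigma_N$ satisfying the following.
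\begin{enumerate}
\item[(a)] If $\bh$ is deterministic and $\frac1N\sum_ih_i^2\le K^2$, then with $C,c>0$ depending only on $(\xi,K)$,
\[
\PP\big[H_N(\bsig)<N\cdot\ALG(\xi,\cL_{\bh})-x\sqrt N\big]\le Ce^{-cx^2},\qquad x\ge0.
\]
\item[(b)] If the $h_i$ are i.i.d., independent of the disorder, and their law $\cL$ has finite second moment, then
\[
\lim_{x\to\infty}\limsup_{N\to\infty}\PP\big[H_N(\bsig)<N\cdot\ALG(\xi,\cL)-x\sqrt N\big]=0.
\]
\end{enumerate}
\end{corollary}

\begin{remark}
For fixed $\eps$, Theorem~\ref{thm:main} and Lemma~\ref{lem:field} below give the energy guarantee of Theorem~\ref{thm:old}, again with a bounded number of gradient evaluations. They also apply when no minimizer exists, which does happen \cite[Remark 1.7]{Sel21}. Our iteration uses orthogonalization and discontinuous coordinate updates, so it is not an AMP algorithm in the precise sense of \cite{Sel21}, and we do not claim that it is Lipschitz.
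\end{remark}

\subsection{Ground States and Sharpness}

The no overlap gap condition of \cite{Sel21} implies $\ALG=\GS$. Whenever this equality holds and $\xi$ is even, the output can be compared with the true maximum of the given instance.

\begin{corollary}\label{cor:gs}
Let $\xi$ be even, let $\bh=(h,\dots,h)$, and assume $\ALG(\xi,\delta_h)=\GS(\xi,\delta_h)$. Then with $C,c>0$ depending only on $(\xi,h)$, the output in Corollary~\ref{cor:sqrt} satisfies
\[
\PP\Big[\max_{\Sigma_N}H_N-H_N(\bsig)>x\sqrt N\Big]\le Ce^{-cx^2},\qquad x\ge0.
\]
Likewise the output in Theorem~\ref{thm:main} is within $2\eps N$ of the maximum with probability at least $1-Ce^{-cN\eps^2}$.
\end{corollary}

Lopatto \cite{Lop26} recently proved that the Parisi measure of the SK model has connected support at every positive temperature and positive field. From this we deduce that Corollary~\ref{cor:gs} applies to the SK model in any constant field. The case $h=0$ of the next statement also follows from \cite{Che26}.

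\begin{proposition}\label{prop:sk}
If $\xi(t)=t^2/2$, then $\ALG(\xi,\delta_h)=\GS(\xi,\delta_h)$ for every $h\in\R$.
\end{proposition}

In a non-zero field the maximum itself fluctuates on the scale $\sqrt N$, see \cite{CHL18}. The following lower tail estimate shows that this is the only obstruction, up to constants.

\begin{proposition}\label{prop:sharp}
Let $\xi$ be even and $\bh=(h,\dots,h)$ with $h\ne0$. There are $C,c,\eps_0>0$ such that for all large $N$ and all $\eps\in(0,\eps_0)$,
\[
\PP\left[\max_{\Sigma_N}\frac{H_N}N<\GS(\xi,\delta_h)-\eps\right]\ge ce^{-CN\eps^2}.
\]
\end{proposition}

Thus for even $\xi$ and $h\neq0$ with $\ALG=\GS$, the exponent $N\eps^2$ in Theorem~\ref{thm:main} and the scale $\sqrt N$ in Corollary~\ref{cor:sqrt} are optimal even among algorithms with unlimited running time. We make no such claim at zero field. We also leave open whether the difference $\max H_N-H_N(\bsig)$ in Corollary~\ref{cor:gs} can be made $o(\sqrt N)$ in polynomial time.

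\subsection{Ideas of the Proof}

Each gradient evaluation is converted into a vector which is exactly standard Gaussian and independent of the past. This is done by projecting away the earlier query directions and filling them with auxiliary noise. The device rests on Bolthausen's conditioning argument \cite{Bol14}. For matrices it is the coupling of Reeves \cite{Ree25}, and the idea of running that coupling as an optimization algorithm is from \cite{HCKO26}. We extend it, with its exact energy identity, to mixtures of tensors. The coordinates of our iterates are then independent at finite $N$, whatever scalar update rule is used.

We use this freedom to replace the Parisi SDE by a martingale on a finite grid, found by linear programming. Descriptions of Parisi type formulas through martingales come from \cite{AC15,AMS21,Mou23}; see also \cite{Mou25}, and \cite{HSS26} for perceptron models. With a field, the second moment of the martingale may run ahead of time. We correct this by delaying each coordinate by a random amount, which takes the place of the root finding phase of \cite{Sel21}.

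Finally, a solution of the linear program has no smoothness, so the energy must be estimated using little more than the martingale property. The main estimate is Lemma~\ref{lem:gram}, which controls the Gram--Schmidt process for up to $\sqrt N$ steps of independent bounded martingales without any logarithmic loss.

\section{Technical Preliminaries}

Bold letters denote vectors in $\R^N$. We write $\la\bx,\by\ra_N=\la\bx,\by\ra/N$ and $\|\bx\|_N^2=\la\bx,\bx\ra_N$. The unnormalized Euclidean norm is $|\cdot|$, and $\|\cdot\|_{L^r}$ is the norm of a random variable. Constants $C,c>0$ may change from line to line and, unless stated otherwise, depend only on $(\xi,K)$.

\subsection{Concentration Inequalities}

We use the following standard facts, in which $C,c$ are absolute.

\begin{proposition}\label{prop:conc}
Let $X_1,\dots,X_N$ be independent and centered, and let $a\in\R^N$.
\begin{enumerate}
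\item[(a)] If $\|X_i\|_{L^r}\le L\sqrt r$ for all $i$ and $r\ge2$, then $\|\sum_ia_iX_i\|_{L^r}\le CL\sqrt r\,|a|$ for $r\ge2$.
\item[(b)] If $\|X_i\|_{L^r}\le Lr$ for all $i$ and $r\ge2$, then $\|\sum_ia_iX_i\|_{L^r}\le CL(\sqrt r\,|a|+r\|a\|_\infty)$ for $r\ge2$.
\item[(c)] If the $X_i$ take values in a Euclidean space of any dimension, and $\|\,|X_i|\,\|_{L^r}\le Lr$ for all $i$ and $r\ge2$, then $\PP[|\frac1N\sum_iX_i|\ge Lu]\le2e^{-cNu^2}$ for $0\le u\le1$.
\end{enumerate}
\end{proposition}

Parts (a) and (b) are the moment forms of the Hoeffding and Bernstein inequalities \cite[Chapter 2]{Ver18}. Part (c) is Bernstein's inequality in Hilbert space \cite[Theorem 3.3]{Pin94}.

Burkholder's inequality \cite{Bur84} states that $\|\sum_lv_ld_l\|_{L^r}\le(r-1)\|\sum_ld_l\|_{L^r}$ for $r\ge2$, martingale differences $d_l$, and predictable $v_l\in[-1,1]$. Suppose $n_0=0,n_1,\dots,n_k$ is a martingale in $[-1,1]$ with differences $d_l$. Since $\sum_ld_l^2=n_k^2-2\sum_ln_{l-1}d_l$, we get
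\begin{equation}\label{eq:burk}
\Big\|\sum_lv_ld_l\Big\|_{L^r}\le r,\qquad\Big\|\sum_ld_l^2\Big\|_{L^r}\le3r,\qquad r\ge2.
\end{equation}

\subsection{The Parisi PDE and Martingales}

Let $B$ be a standard Brownian motion independent of $h\sim\cL$, and let $W_t=\int_0^t\sqrt{\xi''(s)}\,\de B_s$. Define
\begin{equation}\label{eq:sde}
X_t=h+W_t+\int_0^t\xi''(s)\gamma(s)\partial_x\Phi_\gamma(s,X_s)\,\de s,\qquad M^\gamma_t=\partial_x\Phi_\gamma(t,X_t),\qquad f_\gamma(t)=\E[(M_t^\gamma)^2].
\end{equation}
By a step function we mean one with finitely many steps.

\begin{proposition}[{\cite[Section 6]{AMS21}; see also \cite[Section 2.3 and Proposition 7.3]{Sel21}}]\label{prop:pde}
For $\gamma\in\mathscr L$, the function $\Phi_\gamma$ is continuous, and it is even, convex and $1$-Lipschitz in $x$. The functional $\Par$ is Lipschitz for the norm $\int_0^1\xi''|\gamma|$, for which step functions are dense in $\mathscr L$.

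If $\gamma$ is a step function, then $\Phi_\gamma$ is smooth in $x$ for $t<1$ and solves \eqref{eq:pde} classically between jumps of $\gamma$. The SDE in \eqref{eq:sde} has a unique strong solution, and $(M^\gamma_t)_{t<1}$ is a continuous martingale. If moreover $\chi$ is a step function vanishing near $1$ and $\gamma+s\chi\ge0$ for small $s>0$, then
\begin{equation}\label{eq:deriv}
\frac{\de}{\de s}\Par(\gamma+s\chi)\Big|_{s=0+}=\frac12\int_0^1\xi''(t)\chi(t)\big(f_\gamma(t)-t\big)\,\de t.
\end{equation}
\end{proposition}

Put $M_1^\gamma=\lim_{t\uparrow1}M^\gamma_t$. It\^o's formula gives $\de\Phi_\gamma(t,X_t)=\frac12\xi''\gamma(M_t^\gamma)^2\de t+M_t^\gamma\de W_t$. The martingale property gives $\E[M_1^\gamma X_1]=\E[M_1^\gamma(h+W_1)]+\int_0^1\xi''\gamma f_\gamma$. Together these yield
\begin{equation}\label{eq:ito}
\Par(\gamma)=\E[M_1^\gamma(h+W_1)]+\frac12\int_0^1\xi''(t)\gamma(t)\big(f_\gamma(t)-t\big)\,\de t+\E\big[\Phi_\gamma(1,X_1)-M_1^\gamma X_1\big].
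\end{equation}

\begin{definition}\label{def:att}
A number $E$ is \emph{attainable} for $(\xi,\cL)$ if the following holds for every $\eta>0$. Some filtration $(\cF_t)_{t\in[0,1]}$ carries an $\cF_0$-measurable $h\sim\cL$, a Brownian motion $B$, and a continuous martingale $M$ with values in $[-1,1]$, such that
\[
\E[M_t^2]\ge t-\eta\quad\text{for all }t\in[0,1],\qquad\E[M_1(h+W_1)]\ge E-\eta.
\]
\end{definition}

The next lemma is a form of the duality in \cite{AMS21,Mou23,Mou25} which allows a field and does not require a minimizer. We prove it in Section~\ref{sec:scalar}.

\begin{lemma}\label{lem:dual}
$\ALG(\xi,\cL)$ is the largest attainable number.
\end{lemma}

\section{The Main Algorithm}\label{sec:alg}

In this section we describe the algorithm and prove Theorem~\ref{thm:main}, postponing two lemmas to Sections~\ref{sec:scalar} and~\ref{sec:gram}. Fix a deterministic $\bh$ with $\|\bh\|_N\le K$ and an integer $k\ge1$, and set
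\[
\delta=\frac1{k+2},\qquad t_j=j\delta,\qquad s_j=\sqrt{\xi'(t_j)-\xi'(t_{j-1})},\qquad\lambda=N\delta^2.
\]
By convexity of $\xi'$ we have $0<s_1\le\dots\le s_{k+2}\le\sqrt{\xi''(1)\delta}$. We assume $\lambda\ge1$, so that $k<\sqrt N$.

An event is called \emph{likely} if it has probability at least $1-Ce^{-c\lambda}$. We only ever intersect a bounded number of likely events. By Markov's inequality, $\|X\|_{L^\lambda}\le a$ implies that $|X|\le ea$ is likely. Our goal is the following statement.

\begin{proposition}\label{prop:main}
For the output $\bsig$ of the algorithm below, it is likely that $H_N(\bsig)/N\ge\ALG(\xi,\cL_{\bh})-C\delta$.
\end{proposition}

\subsection{Phase 1: Computing the Update Rule}

Let $\wh h_i$ be a nearest point to $h_i$ in $\mathcal X=\delta\mathbb Z\cap[-1/\delta,1/\delta]$, and let $\wh\cL$ be the empirical law of the $\wh h_i$. Since $|h_i-\wh h_i|\le\delta+\delta h_i^2$ and $\Phi_\gamma(0,\cdot)$ is $1$-Lipschitz,
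\begin{equation}\label{eq:hhat}
\big|\ALG(\xi,\wh\cL)-\ALG(\xi,\cL_{\bh})\big|\le\frac1N\sum_i|h_i-\wh h_i|\le(1+K^2)\delta.
\end{equation}
Let $J=\delta^{-3}$ and $\mathcal M=J^{-1}\mathbb Z\cap[-1,1]$. Divide $\R$ into $J$ intervals of standard Gaussian measure $1/J$. Let $\iota(z)\in[J]$ be the index of the interval containing $z$, and put $\bar z_a=\E[Z\mid\iota(Z)=a]$ for a standard Gaussian $Z$.

The variables of the linear program are non-negative numbers $\pi_0(x,m)$ and $\pi_j(m,a,m')$, where $x\in\mathcal X$, $m,m'\in\mathcal M$, $a\in[J]$ and $1\le j\le k$. One should read $\pi_j$ as the joint law of the old state, the discretized noise and the new state at step $j$. Write
\[
\mu_0(m)=\sum_x\pi_0(x,m),\qquad\mu_j(m')=\sum_{m,a}\pi_j(m,a,m').
\]
The constraints, for all values of the free indices, are
\begin{gather}
\sum_m\pi_0(x,m)=\wh\cL(\{x\}),\qquad\sum_{m'}\pi_j(m,a,m')=\frac{\mu_{j-1}(m)}J,\label{eq:L1}\\
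\sum_{a,m'}(m'-m)\,\pi_j(m,a,m')=0,\label{eq:L2}\\
\sum_mm^2\mu_{j-1}(m)\ge t_j,\qquad\sum_{m,a,m'}(m'-m)^2\,\pi_j(m,a,m')\le2\delta.\label{eq:L3}
\end{gather}
We maximize
\[
\val(\pi)=\sum_{x,m}xm\,\pi_0(x,m)+\sum_{j=1}^ks_jb_j,\qquad b_j=\sum_{m,a,m'}\bar z_am'\,\pi_j(m,a,m').
\]
Because $\sum_a\bar z_a=0$, constraint \eqref{eq:L1} lets us replace $m'$ by $m'-m$ in the formula for $b_j$. Cauchy--Schwarz and \eqref{eq:L3} then give
\begin{equation}\label{eq:b}
|b_j|\le\sqrt{2\delta}.
\end{equation}

\begin{lemma}\label{lem:lp}
The linear program is feasible, and its maximum is at least $\ALG(\xi,\wh\cL)-C\delta$.
\end{lemma}

The proof is in Section~\ref{sec:scalar}. The program has $\mathrm{poly}(k)$ variables, and its constraints have rational coefficients of bit length $O(\log N)$. Each of $\pi_0,\dots,\pi_k$ has total mass $1$, so rounding the objective coefficients to accuracy $\delta^2/2$ changes $\val$ by at most $\delta/2$. Hence in time $\mathrm{poly}(k,\log N)$ we find an exactly feasible $\pi$ within $\delta$ of the maximum. We fix this $\pi$. By \eqref{eq:hhat},
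\begin{equation}\label{eq:val}
\val(\pi)\ge\ALG(\xi,\cL_{\bh})-C\delta.
\end{equation}

\subsection{Phase 2: The Gradient Iteration}

We first define the delays. Put $q(-1)=0$ and $q(j)=\sum_mm^2\mu_j(m)$ for $0\le j\le k$, and extend $q$ to $[-1,k]$ by linear interpolation. It is non-decreasing by \eqref{eq:L1} and \eqref{eq:L2}. For $0\le j\le k$ let $\theta_j$ be the least solution of $q(\theta_j)=t_j$. By \eqref{eq:L3} this exists, and
\[
-1=\theta_0<\theta_1<\dots<\theta_k,\qquad\theta_j\le j-1.
\]
Draw independent uniform variables $U_1,\dots,U_N$ on $[0,1)$ and set $\tau_{j,i}=\lfloor\theta_j+U_i\rfloor$. Then
\begin{equation}\label{eq:tau}
-1=\tau_{0,i}\le\dots\le\tau_{k,i},\qquad\tau_{j,i}\le j-1,\qquad\E[q(\tau_{j,i})]=q(\theta_j)=t_j.
\end{equation}

The algorithm builds vectors $\be^1,\be^2,\dots$ which are orthonormal for $\la\cdot,\cdot\ra_N$. Let $V_j$ be the span of the first $j$ of them, $P_j$ the orthogonal projection onto $V_j$, and $P_j^\perp=I-P_j$. Every discrete random choice below is made with its own independent uniform variable.

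Set $\bmm^{-1}=\bn^0=\by^0=0$. Draw each $m^0_i$ with probabilities proportional to $\pi_0(\wh h_i,\cdot)$. Then for $j=1,\dots,k$ perform the following steps.
\begin{enumerate}
\item Define $\bn^j$ by $n^j_i=m_i^{\tau_{j,i}}$, and set
\[
\be^j=\frac{P_{j-1}^\perp\bn^j}{\|P_{j-1}^\perp\bn^j\|_N},\qquad\by^j=\by^{j-1}+\sqrt\delta\,\be^j.
\]
If $\bn^j\in V_{j-1}$, define $\be^j$ using the first standard basis vector outside $V_{j-1}$ in place of $\bn^j$.
\item Draw a fresh standard Gaussian vector $\bw^j\in\R^N$ and set
\begin{equation}\label{eq:z}
\bz^j=P_j^\perp\,\frac{\nabla\wt H_N(\by^j)-\nabla\wt H_N(\by^{j-1})}{s_j}+P_j\bw^j.
\end{equation}
\item Draw each $m_i^j$ with probabilities proportional to $\pi_j(m_i^{j-1},\iota(z_i^j),\cdot)$.
\end{enumerate}
Finally output $\bsig$, where $\sigma_i=\pm1$ with probability $(1\pm m_i^k)/2$.

Step 1 uses only earlier iterates, by \eqref{eq:tau}. Step 3 is well defined by \eqref{eq:L1}, because inductively $\mu_{j-1}(m_i^{j-1})>0$. The total cost is $k$ gradient evaluations and $O(Nk^2)$ other operations, with sampling done by binary search in precomputed tables. Note that $\la\by^l,\by^j\ra_N=t_{\min(l,j)}$ exactly.

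\begin{lemma}\label{lem:exact}
The vectors $\bz^1,\dots,\bz^k$ are independent standard Gaussians in $\R^N$, and are independent of all the uniform variables. Moreover
\begin{equation}\label{eq:energy}
\frac{\wt H_N(\bsig)}N=\sum_{j=1}^k\frac{\xi'(\la\bsig,\by^j\ra_N)-\xi'(\la\bsig,\by^{j-1}\ra_N)}{s_j}\,\la P_j^\perp\bsig,\bz^j\ra_N+R,
\end{equation}
where, given the uniform variables and $\bz^1,\dots,\bz^k$, the remainder $R$ is a centered Gaussian of variance at most $\xi(1)/N$.
\end{lemma}

\begin{proof}
Regard the disorder as an isonormal Gaussian process $\mathsf g$ on the Hilbert space $\mathcal T=\bigoplus_{p\ge2}(\R^N)^{\otimes p}$. With $T(\bx)=(c_pN^{-(p-1)/2}\bx^{\otimes p})_{p\ge2}$, we have $\wt H_N(\bx)=\mathsf g(T(\bx))$ and $\la\nabla\wt H_N(\bx),\bv\ra=\mathsf g(\partial_{\bv}T(\bx))$. Differentiating $\la T(\bx),T(\by)\ra=N\xi(\la\bx,\by\ra_N)$ gives
\begin{align}
\la T(\bx),\partial_{\bv}T(\by)\ra&=\xi'(\la\bx,\by\ra_N)\la\bx,\bv\ra,\label{eq:cov1}\\
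\la\partial_{\bu}T(\bx),\partial_{\bv}T(\by)\ra&=\xi'(\la\bx,\by\ra_N)\la\bu,\bv\ra\qquad\text{if }\la\bx,\bv\ra=0.\label{eq:cov2}
\end{align}
Define $L_j:V_j^\perp\to\mathcal T$ by $L_j\bv=(\partial_{\bv}T(\by^j)-\partial_{\bv}T(\by^{j-1}))/s_j$. By \eqref{eq:z}, $\mathsf g(L_j\bv)=\la\bz^j,\bv\ra$ for $\bv\in V_j^\perp$. Let $l\le j$, $\bu\in V_l^\perp$ and $\bv\in V_j^\perp$. Since $\bv$ is orthogonal to $\by^l$ and $\by^{l-1}$, \eqref{eq:cov2} gives
\[
\la L_l\bu,L_j\bv\ra=\frac{\xi'(t_l)-\xi'(t_{\min(l,j-1)})-\xi'(t_{l-1})+\xi'(t_{l-1})}{s_ls_j}\,\la\bu,\bv\ra=1_{l=j}\la\bu,\bv\ra.
\]
Thus the $L_j$ are isometries with mutually orthogonal ranges. Let $\mathcal R_j$ be the sum of the first $j$ ranges.

Let $\cF_j$ be generated by all the uniform variables and $\bz^1,\dots,\bz^j$. Then $V_j$ and $L_j$ are $\cF_{j-1}$-measurable. We claim that given $\cF_j$, the restriction of $\mathsf g$ to $\mathcal R_j^\perp$ is isonormal. This is clear for $j=0$. Assume it for $j-1$ and condition on $\cF_{j-1}$. Now $L_j$ is a fixed isometry into $\mathcal R_{j-1}^\perp$. Hence $P_j^\perp\bz^j$ is a standard Gaussian on $V_j^\perp$, independent of the restriction of $\mathsf g$ to $\mathcal R_j^\perp$. The vector $P_j\bz^j=P_j\bw^j$ is a standard Gaussian on $V_j$, independent of both. This proves the claim for $j$, and shows that $\bz^j$ is standard Gaussian and independent of $\cF_{j-1}$.

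The output $\bsig$ is $\cF_k$-measurable. By \eqref{eq:cov1}, the projection of $T(\bsig)$ onto the range of $L_j$ is
\[
\frac{\xi'(\la\bsig,\by^j\ra_N)-\xi'(\la\bsig,\by^{j-1}\ra_N)}{s_j}\,L_jP_j^\perp\bsig.
\]
The projection of $T(\bsig)$ onto $\mathcal R_k^\perp$ has squared norm at most $N\xi(1)$. Applying $\mathsf g$ to this decomposition and dividing by $N$ gives \eqref{eq:energy}.
\end{proof}

By Lemma~\ref{lem:exact}, the $N$ sequences $(U_i,m_i^0,z_i^1,m_i^1,\dots,z_i^k,m_i^k,\sigma_i)$ are independent. By \eqref{eq:L1} and \eqref{eq:L2}, each $(m_i^0,\dots,m_i^k,\sigma_i)$ is a martingale for the filtration which reveals $(z_i^j,m_i^j)$ at step $j$, and it is independent of $U_i$. For a uniformly random index $i$, induction using \eqref{eq:L1} shows that $(\wh h_i,m_i^0)$ has law $\pi_0$ and $(m_i^{j-1},\iota(z_i^j),m_i^j)$ has law $\pi_j$. With \eqref{eq:tau} this gives
\begin{equation}\label{eq:means}
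\E\|\bn^j\|_N^2=t_j,\qquad\E\la\bsig,\bz^j\ra_N=b_j,\qquad\E\la\wh\bh,\bsig\ra_N=\sum_{x,m}xm\,\pi_0(x,m).
\end{equation}

\subsection{Computing the Final Energy}

Introduce the vectors $s=(s_j)_{j\le k}$, $b=(b_j)_{j\le k}$, $\rho$, $\wh b$ and $v^j$ in $\R^k$, where
\[
\rho_j=\la\bsig,\be^j\ra_N,\qquad\wh b_j=\la P_j^\perp\bsig,\bz^j\ra_N,\qquad v^j=\sqrt\delta\,(\underbrace{1,\dots,1}_j,0,\dots,0).
\]
Put $\bar\rho=v^k$. Then $|\rho|,|\bar\rho|\le1$, $|s|^2\le\xi'(1)$ and $|b|^2\le2$. Define a map $A$ from the unit ball of $\R^k$ to $\R^k$ by
\[
A_j(x)=\frac{\xi'(\la x,v^j\ra)-\xi'(\la x,v^{j-1}\ra)}{s_j}.
\]
The sum in \eqref{eq:energy} equals $\la A(\rho),\wh b\ra$, and $A(\bar\rho)=s$. We will see that $\rho-\bar\rho$ and $\wh b-b$ have norm $O(\sqrt\delta)$. This suffices for the second order terms in an expansion around $(\bar\rho,b)$, while the two first order terms need separate estimates.

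\begin{lemma}\label{lem:taylor}
There is a deterministic $\alpha\in\R^k$ with $\|\alpha\|_\infty\le C$ such that for all $|x|\le1$,
\[
|A(x)-s|\le C|x-\bar\rho|,\qquad\big|\la A(x)-s,b\ra-\sqrt\delta\,\la\alpha,x-\bar\rho\ra\big|\le C|x-\bar\rho|^2.
\]
\end{lemma}

\begin{proof}
Let $F(x)=(\sqrt p\,c_p\,x^{\otimes(p-1)})_{p\ge2}$, so that $\la F(x),F(x')\ra=\xi'(\la x,x'\ra)$. On the unit ball, the first and second derivatives of $F$ in any unit direction have squared norm at most $\sum_pp^5c_p^2<\infty$. As $\la v^l,v^j\ra=t_{\min(l,j)}$, the vectors $(F(v^j)-F(v^{j-1}))/s_j$ are orthonormal. The $A_j(x)$ are the inner products of $F(x)$ with these vectors. By Bessel's inequality the same derivative bounds hold for $A$. Both inequalities now follow from Taylor's theorem, with $\sqrt\delta\,\alpha$ the gradient of $\la A(\cdot),b\ra$ at $\bar\rho$. Explicitly,
\[
\alpha_l=\frac{b_l}{s_l}\,\xi''(t_l)+\sum_{j=l+1}^k\frac{b_j}{s_j}\big(\xi''(t_j)-\xi''(t_{j-1})\big).
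\]
If $p_0$ is the least degree in $\xi$, then $\xi''(t)/t^{p_0-2}$ is bounded above and below on $(0,1]$. Hence $s_j^2\ge\frac\delta2\xi''(t_j/2)\ge c\delta\xi''(t_j)$, and \eqref{eq:b} gives $|b_j|/s_j\le C/\sqrt{\xi''(t_j)}$. Since $(y-x)/\sqrt y\le2(\sqrt y-\sqrt x)$ for $0<x\le y$, the sum telescopes and $|\alpha_l|\le C\sqrt{\xi''(1)}$.
\end{proof}

The estimates on $\rho$ come from the following general lemma, proved in Section~\ref{sec:gram}.

\begin{lemma}\label{lem:gram}
Let $\bn^0=0,\bn^1,\dots,\bn^{k+1}$ be any random vectors in $[-1,1]^N$ whose $N$ coordinate sequences are independent martingales, with $\E\|\bn^j\|_N^2=t_j$ for $j\le k$. Let $\alpha\in[-1,1]^k$ be deterministic. Then the following event is likely. The vectors $\bn^1,\dots,\bn^k$ are linearly independent, and if $\be^1,\dots,\be^k$ is their Gram--Schmidt orthonormalization for $\la\cdot,\cdot\ra_N$ and $\rho_l=\la\bn^{k+1},\be^l\ra_N$, then
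\begin{equation}\label{eq:rho}
|\rho-\bar\rho|^2\le C\delta,\qquad\sqrt\delta\,|\la\alpha,\rho-\bar\rho\ra|\le C\delta.
\end{equation}
\end{lemma}

In the algorithm $m_i^0$ need not be centered, so we symmetrize before applying the lemma. Let $\omega_1,\dots,\omega_N$ be uniform signs independent of everything else. Given $U_i$, the sequence $\omega_i\cdot(m_i^{-1},m_i^0,\dots,m_i^k,\sigma_i)$ is a martingale started at $0$, and the times $\tau_{j,i}$ are fixed and non-decreasing. Therefore the sequences $\omega_i\cdot(n_i^0,\dots,n_i^k,\sigma_i)$ are independent martingales, and \eqref{eq:means} gives the required second moments. The signs change no inner products among $\bn^1,\dots,\bn^k,\bsig$. So they affect neither linear independence nor, when it holds, the vector $\rho$. We conclude that \eqref{eq:rho} is likely for the vector $\rho$ of the algorithm and the vector $\alpha$ of Lemma~\ref{lem:taylor}.

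\begin{lemma}\label{lem:bhat}
It is likely that $|\wh b-b|\le C\sqrt\delta$ and $|\la s,\wh b-b\ra|\le C\delta$.
\end{lemma}

\begin{proof}
Put $\Delta_j=\la\bsig,\bz^j\ra_N-b_j$, and let $\Gamma$ be the $k\times k$ matrix with entries $\Gamma_{lj}=1_{l\le j}\sqrt N\la\be^l,\bz^j\ra_N$. Since $P_j\bsig=\sum_{l\le j}\rho_l\be^l$,
\[
\wh b-b=\Delta-N^{-1/2}\,\Gamma^\top\rho.
\]
By \eqref{eq:means}, each $\Delta_j$ is an average of $N$ independent centered sub-Gaussian variables. So is $\la s,\Delta\ra$, because $\sum_js_jz_i^j$ is Gaussian with variance at most $\xi'(1)$ and $|\sigma_i|=1$. By Proposition~\ref{prop:conc}(a), all of these have $L^{2\lambda}$ norm at most $C\sqrt{\lambda/N}=C\delta$. In particular $\|\,|\Delta|^2\|_{L^\lambda}\le Ck\delta^2\le C\delta$. Thus $|\Delta|\le C\sqrt\delta$ and $|\la s,\Delta\ra|\le C\delta$ are likely.

The vectors $\be^1,\dots,\be^j$ are determined before $\bz^j$, so the entries $(\Gamma_{lj})_{l\le j}$ are independent standard Gaussians. It is therefore likely that $\|\Gamma\|_{\rm op}\le C(\sqrt k+\sqrt\lambda)$, see \cite[Theorem 4.4.5]{Ver18}. As $k/N\le\delta$ and $\lambda/N=\delta^2$, this gives $N^{-1/2}\|\Gamma\|_{\rm op}\le C\sqrt\delta$, and the first assertion follows. For the second, write
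\[
N^{-1/2}\rho^\top\Gamma s=N^{-1/2}\bar\rho^\top\Gamma s+N^{-1/2}(\rho-\bar\rho)^\top\Gamma s.
\]
The first term is a centered Gaussian of variance at most $\xi'(1)/N$, so it is likely at most $\delta$ in absolute value. The second is likely $O(\delta)$ by \eqref{eq:rho} and the operator norm bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Expand
\[
\la A(\rho),\wh b\ra-\la s,b\ra=\la A(\rho)-s,b\ra+\la s,\wh b-b\ra+\la A(\rho)-s,\wh b-b\ra.
\]
By \eqref{eq:rho} and Lemmas~\ref{lem:taylor} and~\ref{lem:bhat}, it is likely that all three terms are $O(\delta)$. By Lemma~\ref{lem:exact}, $|R|\le\delta$ is likely. Hence $\wt H_N(\bsig)/N\ge\la s,b\ra-C\delta$ is likely.

The $\sigma_i$ are independent and $\|\bh\|_N\le K$, so by Hoeffding's inequality $\la\bh,\bsig\ra_N$ is likely within $K\delta$ of its mean. By \eqref{eq:hhat} and \eqref{eq:means}, this mean is at least $\sum_{x,m}xm\,\pi_0(x,m)-C\delta$. Adding the two contributions shows that $H_N(\bsig)/N\ge\val(\pi)-C\delta$ is likely, and \eqref{eq:val} finishes the proof.
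\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C_0\ge3$ be a valid constant in front of $\delta$ in Proposition~\ref{prop:main}, and take $k+2=\lceil C_0/\eps\rceil$. Then $\eps/(2C_0)\le\delta\le\eps/C_0$. If $N\delta^2\ge1$, the proposition gives the probability bound, and the cost was computed above. Otherwise $N\eps^2\le4C_0^2$, and any output satisfies the bound once $C$ is large enough.
\end{proof}

\section{Accuracy $\sqrt N$ and Approximate Ground States}

\subsection{Proof of Corollaries~\ref{cor:sqrt} and~\ref{cor:gs}}

For random fields we need to compare the empirical and limiting thresholds.

\begin{lemma}\label{lem:field}
If the $h_i$ are i.i.d.\ with law $\cL$, then $\E|\ALG(\xi,\cL_{\bh})-\ALG(\xi,\cL)|\le4\sqrt{\E[h_1^2]/N}$.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the class of even, convex, $1$-Lipschitz functions vanishing at $0$. It contains $\Phi_\gamma(0,\cdot)-\Phi_\gamma(0,0)$ for each $\gamma$. By symmetrization with uniform signs $\omega_i$, the left side is at most
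\[
\E\sup_{\phi\in\mathcal C}\Big|\frac1N\sum_i\phi(h_i)-\E\phi(h_1)\Big|\le\frac2N\,\E\sup_{\phi\in\mathcal C}\Big|\sum_i\omega_i\phi(h_i)\Big|.
\]
Condition on $\bh$ and order it so that $|h_1|\ge\dots\ge|h_N|$. By convexity $\phi(h_i)=a_i|h_i|$ with $1\ge a_1\ge\dots\ge a_N\ge0$. Summation by parts bounds the last supremum by $\max_n|\sum_{i\le n}\omega_i|h_i||$. By Doob's inequality this has conditional mean at most $2|\bh|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sqrt}]
Run the algorithm of Section~\ref{sec:alg} for each $\delta\in[N^{-1/2},1/4]$ which is a power of $2$. Among the outputs and the vector $(1,\dots,1)$, return one with the largest energy. This uses at most $2\sqrt N$ gradient evaluations, and it does not depend on $K$.

Let $C_0$ be as in the proof of Theorem~\ref{thm:main}. If $2C_0\le x\le C_0\sqrt N/4$, one of the runs has $x/2\le C_0\delta\sqrt N\le x$, and Proposition~\ref{prop:main} gives the bound in (a). Enlarging $C$ covers $x\le2C_0$. Now put $C_1=2(2K+\sqrt{\xi'(1)})$. The probability in (a) is non-increasing in $x$, so decreasing $c$ covers all $x\le C_1\sqrt N$. For larger $x$, note that $\ALG(\xi,\cL_{\bh})\le\Par(0)\le K+\sqrt{\xi'(1)}$, while $H_N(1,\dots,1)$ is Gaussian with mean at least $-KN$ and variance $N\xi(1)$. The probability is then at most $e^{-x^2/(8\xi(1))}$.

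Part (b) follows from (a) with $K^2=\E[h_1^2]+1$, the law of large numbers, and Lemma~\ref{lem:field}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gs}]
For even $\xi$, Guerra's bound \cite{Gue03,Tal06} says that the expected free energy per spin is at most its limit, for every $N$ and every temperature. Sending the temperature to zero gives $\E\max_{\Sigma_N}H_N\le N\cdot\GS(\xi,\delta_h)$. By Gaussian concentration,
\begin{equation}\label{eq:upper}
\PP\Big[\max_{\Sigma_N}H_N>N\cdot\GS(\xi,\delta_h)+x\sqrt N\Big]\le e^{-x^2/(2\xi(1))},\qquad x\ge0.
\end{equation}
Combine this with Corollary~\ref{cor:sqrt}(a), or with Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sk}}

Let $\xi(t)=t^2/2$ and $\GS=\GS(\xi,\delta_h)$. Since $\ALG\le\GS$, by Lemma~\ref{lem:dual} it is enough to show that $\GS$ is attainable. Assume first that $h>0$.

Let $\nu$ be the Parisi measure for the Gibbs weight $e^{\beta H_N}$, and put $\gamma(t)=\beta\nu([0,t])$. In this subsection, define $\Phi$, $X$, $M$, $f$ and $\Par_\beta(\gamma)$ as before, but with terminal condition $\Phi(1,x)=\beta^{-1}\log(2\cosh\beta x)$. The derivation of \eqref{eq:ito} applies unchanged, and $f'(t)=\E[\partial_{xx}\Phi(t,X_t)^2]$; see \cite{AC15}. The Parisi formula identifies $\Par_\beta(\gamma)$ with $\lim(\beta N)^{-1}\E\log\sum_{\bsig}e^{\beta H_N(\bsig)}$, so $\GS\le\Par_\beta(\gamma)$. We use two further facts, stated in our scaling.
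\begin{itemize}
\item The support of $\nu$ is an interval $[q_-,q_+]$ with $0<q_-\le q_+<1$ \cite[Theorem 1.1]{Lop26}.
\item At each $t\in(0,1)$ in the support, $f(t)=t$ and $f'(t)\le1$. These are the standard optimality conditions, see \cite[Lemma 2.2]{Lop26}.
\end{itemize}

On $[0,q_-)$ we have $\gamma=0$, so $\partial_{xx}\Phi(t,X_t)$ is a martingale and $f'(t)\le f'(q_-)\le1$. As $f(q_-)=q_-$, it follows that $f(t)\ge t$ there; this step is as in \cite[Section 7]{Sel21}. On $[q_+,1]$ we have $\gamma=\beta$ and $\Phi(t,x)=\Phi(1,x)+\beta(1-t)/2$, whence $\partial_{xx}\Phi=\beta(1-(\partial_x\Phi)^2)$. Therefore
\[
\beta(1-q_+)=\E[\partial_{xx}\Phi(q_+,X_{q_+})]\le\sqrt{f'(q_+)}\le1.
\]
Since $f$ is non-decreasing, $f(t)\ge t-1/\beta$ on all of $[0,1]$. Also
\[
\frac12\int_0^1\gamma(t)(f(t)-t)\,\de t\le\frac\beta2\int_{q_+}^1(1-t)\,\de t\le\frac1{4\beta},\qquad\Phi(1,x)-x\tanh(\beta x)\le\frac{\log2}\beta.
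\]
As $M_1=\tanh(\beta X_1)$, identity \eqref{eq:ito} gives $\E[M_1(h+W_1)]\ge\GS-1/\beta$. Taking $\beta=1/\eta$ shows that $\GS$ is attainable.

For $h<0$, replace $(M,B)$ by $(-M,-B)$. For $h=0$, use the martingales constructed for small positive fields, noting that $\GS(\xi,\delta_h)$ and $\E[M_1(h+W_1)]$ are $1$-Lipschitz in $h$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Write $\GS=\GS(\xi,\delta_h)$ and $\kappa=\GS-\GS(\xi,\delta_0)$. We first check that $\kappa>0$. The minimizer $\gamma\in\mathscr U$ for the field $h$ vanishes near $0$, by \cite[Proposition 1.2]{Sel21}. Thus for small $t>0$, $\Phi_\gamma(0,\cdot)$ is a Gaussian convolution of $\Phi_\gamma(t,\cdot)$. The latter is convex and dominates $|x|$, so it is not affine. Hence $\Phi_\gamma(0,\cdot)$ is strictly convex and even, and $\kappa\ge\Phi_\gamma(0,h)-\Phi_\gamma(0,0)>0$.

By \eqref{eq:upper} and the Parisi formula at zero field, there is $C_2$ such that for large $N$ the set $\mathcal A$ of disorders with
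\[
\max_{\Sigma_N}H_N\le N\cdot\GS+C_2\sqrt N,\qquad\max_{\Sigma_N}\wt H_N\le N(\GS-\kappa/2)
\]
has probability at least $1/2$. Fix $p$ with $c_p>0$; it is even. Let $\mathcal A'$ be the translate of $\mathcal A$ obtained by subtracting $aN^{-(p-1)/2}$ from every $g_{i_1,\dots,i_p}$, where $a>0$. This translation has squared norm $a^2N$. It lowers $H_N(\bsig)$ by $c_paN\,m(\bsig)^p\geq0$, where $m(\bsig)=\frac1N\sum_i\sigma_i$.

Consider a disorder in $\mathcal A'$. If $|h\,m(\bsig)|\le\kappa/4$, then $H_N(\bsig)/N\le\GS-\kappa/4$. Otherwise
\[
H_N(\bsig)/N\le\GS+C_2N^{-1/2}-c_pa\,(\kappa/(4|h|))^p.
\]
Take $\eps_0=\kappa/4$ and $a=C(\eps+N^{-1/2})$ with $C$ large. Then $\max H_N/N<\GS-\eps$ on $\mathcal A'$. The likelihood ratio of the translation has second moment $e^{a^2N}$, so Cauchy--Schwarz gives
\[
\PP[\mathcal A']\ge\PP[\mathcal A]^2e^{-a^2N}\ge ce^{-CN\eps^2}.\tag*{\qedsymbol}
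\]

\section{Proof of Lemmas~\ref{lem:dual} and~\ref{lem:lp}}\label{sec:scalar}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
We begin with the verification argument of \cite{AC15}. Let $\gamma$ be a step function and $M$ a continuous martingale in $[-1,1]$, on a space as in Definition~\ref{def:att}. Put $Y_t=h+W_t+\int_0^t\xi''\gamma M_s\,\de s$. By \eqref{eq:pde}, the drift of $\Phi_\gamma(t,Y_t)$ is
\[
\xi''\gamma\Big(M_t\,\partial_x\Phi_\gamma-\frac12(\partial_x\Phi_\gamma)^2\Big)\le\frac12\xi''\gamma M_t^2.
\]
Moreover $\E|Y_1|\ge\E[M_1Y_1]=\E[M_1(h+W_1)]+\int_0^1\xi''\gamma\,\E[M_t^2]\,\de t$. Hence
\begin{equation}\label{eq:weak}
\Par(\gamma)\ge\E[M_1(h+W_1)]+\frac12\int_0^1\xi''(t)\gamma(t)\big(\E[M_t^2]-t\big)\,\de t.
\end{equation}
If $E$ is attainable, sending $\eta\to0$ in \eqref{eq:weak} gives $\Par(\gamma)\ge E$. By density of step functions, $\ALG\ge E$.

For the converse, fix $n\ge2$ and put $I_j=[\frac{j-1}n,\frac jn)$. Consider functions $\gamma=\sum_{j=1}^{n-1}\gamma_j1_{I_j}$ with $\gamma_j\ge0$. Taking $M\equiv1$ in \eqref{eq:weak} gives $\Par(\gamma)\ge\E h+\frac12\int_0^1(1-t)\xi''\gamma\,\de t$. So $\Par$ is coercive and continuous on this finite-dimensional cone, and has a minimizer $\gamma$ there. By \eqref{eq:deriv}, for $1\le j\le n-1$,
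\begin{equation}\label{eq:kkt}
\int_{I_j}\xi''(t)\big(f_\gamma(t)-t\big)\,\de t\ge0,\qquad\text{with equality if }\gamma_j>0.
\end{equation}
In particular each such $I_j$ contains a point $t$ with $f_\gamma(t)\ge t$. Since $f_\gamma$ is non-negative and non-decreasing, $f_\gamma(t)\ge t-2/n$ on $[0,1]$.

As $\gamma$ vanishes on $I_n$, we have $M_t^\gamma=\E[\sign(X_1)\mid\cF_t]$ there, so $M^\gamma_1=\sign(X_1)$ and the last term of \eqref{eq:ito} is zero. The middle term is zero by \eqref{eq:kkt}. Hence $\E[M_1^\gamma(h+W_1)]=\Par(\gamma)\ge\ALG$. Since $n$ is arbitrary, $\ALG$ is attainable.
\end{proof}

We next pass to discrete time, and arrange the bound on increments required by \eqref{eq:L3}. Put $n=k+2$. A \emph{strategy} is the law of a tuple $(h,M_0,Z_1,M_1,\dots,Z_n,M_n)$ with the following properties for some filtration $(\cF_j)_{0\le j\le n}$.
\begin{itemize}
\item $h\sim\wh\cL$ is $\cF_0$-measurable, and $(M_j)$ is a martingale in $[-1,1]$.
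\item Each $Z_j$ is a standard Gaussian which is $\cF_j$-measurable and independent of $\cF_{j-1}$.
\end{itemize}
We write $Q_j=\E[M_j^2]$, and we define the \emph{value} of the strategy to be
\[
\E\Big[M_n\Big(h+\sum_{j=1}^ns_jZ_j\Big)\Big]=\E[hM_0]+\sum_{j=1}^ns_j\E[Z_jM_j].
\]

\begin{lemma}\label{lem:regular}
There is a strategy with value at least $\ALG(\xi,\wh\cL)-\delta^2$ such that $Q_j\ge t_j-\delta^2$ for $0\le j\le n$, and $Q_j-Q_{j-1}\le\delta+\delta^2$ for $1\le j\le n$.
\end{lemma}

\begin{proof}
One may always use the natural filtration of the tuple. The defining properties are then linear, weakly closed conditions on its law, and the laws satisfying them are tight. So strategies form a compact convex set. The value and the $Q_j$ are continuous linear functionals on it, by uniform integrability.

Consider the strategies with value at least $\ALG(\xi,\wh\cL)-\delta^2$ and with
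\[
D_j:=Q_j-t_j+\delta^2\ge0,\qquad0\le j\le n.
\]
One exists: apply Lemma~\ref{lem:dual} with $\eta=\delta^2$, sample the martingale at the times $t_j$, and put $Z_j=(W_{t_j}-W_{t_{j-1}})/s_j$. Among them choose one minimizing $\sum_jQ_j$. We claim that
\begin{equation}\label{eq:convex}
D_j\le\tfrac12(D_{j-1}+D_{j+1}),\qquad0<j<n.
\end{equation}
This suffices, because it gives $D_j-D_{j-1}\le D_n-D_{n-1}\le D_n\le\delta^2$.

Suppose \eqref{eq:convex} fails at $j$. Then $D_j>0$ and $Q_j>\frac12(Q_{j-1}+Q_{j+1})$. We resample the way the noise is split between steps $j$ and $j+1$. Let $S=(s_j^2+s_{j+1}^2)^{1/2}$ and $G=(s_jZ_j+s_{j+1}Z_{j+1})/S$. With a new independent standard Gaussian $G'$, set
\[
Z_j'=\frac{s_jG+s_{j+1}G'}S,\qquad Z'_{j+1}=\frac{s_{j+1}G-s_jG'}S,\qquad M_j'=\E[M_{j+1}\mid\cF_{j-1},Z_j'].
\]
Keep all other variables. This is a strategy for the filtration equal to $\cF_l$ for $l<j$, to $\cF_{j-1}\vee\sigma(Z_j')$ for $l=j$, and to $\cF_l\vee\sigma(G')$ for $l>j$. Its value is unchanged, since $s_jZ_j'+s_{j+1}Z'_{j+1}=SG$.

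Let $\phi=\E[M_{j+1}-M_{j-1}\mid\cF_{j-1},G]$. As $G'$ is independent of the original variables, $M_j'-M_{j-1}=\E[\phi\mid\cF_{j-1},Z_j']$. Given $\cF_{j-1}$, the variable $\phi$ is a centered function of $G$, and the squared correlation of $G$ and $Z_j'$ is $s_j^2/S^2\le1/2$. Expanding $\phi$ in Hermite polynomials gives
\[
\E[(M_j')^2]-Q_{j-1}\le\tfrac12\E[\phi^2]\le\tfrac12(Q_{j+1}-Q_{j-1}).
\]
Thus the new strategy has strictly smaller $Q_j$, and the same $Q_l$ for $l\neq j$. Mixing it into the old strategy with a small weight preserves $D_j\ge0$ and decreases $\sum_lQ_l$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lp}]
Take the strategy of Lemma~\ref{lem:regular}. We shift it by two steps and round it to the grid. Let $\bar M_j=(1-\delta^2)M_{j+2}$ for $0\le j\le k$. Let $\mathrm{rd}$ denote unbiased random rounding to the two nearest points of $J^{-1}\mathbb Z$, with fresh randomness at each use, and set
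\[
M_0'=\mathrm{rd}(\bar M_0),\qquad M_j'=\mathrm{rd}(M'_{j-1}+\bar M_j-\bar M_{j-1}).
\]
Then $M_j'-\bar M_j$ is a sum of $j+1$ rounding errors. Each has size at most $\delta^3$, and mean zero given the original tuple and the earlier roundings. As $(k+1)\delta^3\le\delta^2$, we have $M_j'\in\mathcal M$.

Let $\pi_0$ be the law of $(h,M_0')$ and $\pi_j$ the law of $(M'_{j-1},\iota(Z_{j+2}),M_j')$. The sequence $M'$ is a martingale and $Z_{j+2}$ is independent of $M'_{j-1}$, which gives \eqref{eq:L1} and \eqref{eq:L2}. Since $\delta\le1/3$,
\begin{gather*}
\E[(M'_{j-1})^2]\ge\E[\bar M_{j-1}^2]\ge Q_{j+1}-2\delta^2\ge t_{j+1}-3\delta^2\ge t_j,\\
\E[(M_j'-M_{j-1}')^2]\le\delta+\delta^2+\delta^6\le2\delta.
\end{gather*}
So $\pi$ is feasible.

It remains to compare the objectives. Since $|h|\le1/\delta$, we have $\E[hM_0']=(1-\delta^2)\E[hM_0]\ge\E[hM_0]-\delta$. Next, for a standard Gaussian $Z$,
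\[
\E|Z-\bar z_{\iota(Z)}|\le5J^{-1/2}.
\]
Indeed the bounded intervals have total length at most $\sqrt{2J}$ by Chebyshev's inequality, and so contribute at most $\sqrt{2/J}$. The two unbounded intervals contribute at most $2\sqrt{2/J}$ by Cauchy--Schwarz. Writing $\wt b_j=\E[Z_jM_j]$, we get
\[
|b_j-\wt b_{j+2}|=\big|(1-\delta^2)\E[\bar z_{\iota(Z_{j+2})}M_{j+2}]-\wt b_{j+2}\big|\le6\delta^{3/2}.
\]
Thus $\sum_{j\le k}s_jb_j\ge\sum_{j\le k}s_j\wt b_{j+2}-C\delta$. Finally $|\wt b_j|\le\sqrt{Q_j-Q_{j-1}}\le\sqrt{2\delta}$. With $s_{-1}=s_0=0$, monotonicity of $(s_j)$ gives
\[
\sum_{j=1}^ns_j\wt b_j-\sum_{j=1}^ks_j\wt b_{j+2}=\sum_{j=1}^n(s_j-s_{j-2})\wt b_j\le\sqrt{2\delta}\,(s_{n-1}+s_n)\le C\delta.
\]
Altogether $\val(\pi)$ is at least the value of the strategy minus $C\delta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:gram}}\label{sec:gram}

Let $\cG_j=\sigma(\bn^0,\dots,\bn^j)$ and $\bd^j=\bn^j-\bn^{j-1}$. Given $\cG_j$, the futures of the $N$ coordinates are still independent martingales. Define $\be^l$ and $P_l$ as in Step 1 of the algorithm, including the convention for the degenerate case, so that they always exist and are $\cG_l$-measurable. For $l\le k$ put
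\[
r_l=\|P_{l-1}^\perp\bd^l\|_N,\qquad\nu_l=\la\bn^{k+1}-\bn^l,\be^l\ra_N.
\]
Since $\bn^{l-1}$ lies in the range of $P_{l-1}$,
\begin{equation}\label{eq:split}
\bd^l=r_l\be^l+P_{l-1}\bd^l,\qquad\rho_l=r_l+\nu_l.
\end{equation}

\paragraph{The Gram matrix.}
Let $S$ be the $k\times k$ matrix with entries $S_{lm}=\la\bd^l,\bd^m\ra_N$. By the hypotheses, $\E S=\delta I$. It is the average of $N$ independent rank one matrices, the $i$-th having Frobenius norm $\sum_{l\le k}(d_i^l)^2$. By \eqref{eq:burk} and Proposition~\ref{prop:conc}(c), the event
\[
\cE=\{\|S-\delta I\|_F\le\delta/2\}
\]
is likely. On $\cE$ we have $S\succeq\delta I/2$, which gives linear independence. It also gives $\|P_{l-1}\bd^l\|_N^2\le\frac2\delta\sum_{m<l}S_{ml}^2$. Using $r_l^2=S_{ll}-\|P_{l-1}\bd^l\|_N^2$, we find that on $\cE$,
\begin{equation}\label{eq:onE}
\sum_l\|P_{l-1}\bd^l\|_N^2\le\frac\delta4,\qquad\sum_l(r_l-\sqrt\delta)^2\le\frac1\delta\sum_l(r_l^2-\delta)^2\le\frac1\delta\Big(\frac\delta2+\frac\delta4\Big)^2\le\delta.
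\end{equation}
Still on $\cE$, write $\be^m=\sum_lx_l\bd^l$. Then $1=x^\top Sx\ge\delta|x|^2/2$, so each coordinate of $\be^m$ is at most $\sqrt{2/\delta}\cdot2\sqrt k$ in absolute value. Therefore
\begin{equation}\label{eq:sup}
\cE\subseteq\cE_m:=\{\|\be^m\|_\infty\le3/\delta\}\in\cG_m,\qquad m\le k.
\end{equation}

\paragraph{The norm estimate.}
Given $\cG_l$, the vector $\be^l$ is fixed, and the coordinates of $\bn^{k+1}-\bn^l$ are independent, centered and bounded by $2$. Proposition~\ref{prop:conc}(a) gives $\|\nu_l\|_{L^{2\lambda}}\le C\sqrt{\lambda/N}=C\delta$. Hence $\|\sum_l\nu_l^2\|_{L^\lambda}\le Ck\delta^2$, and it is likely that
\begin{equation}\label{eq:nu}
\sum_l\nu_l^2\le C\delta.
\end{equation}
With \eqref{eq:split} and \eqref{eq:onE}, this proves the first inequality of \eqref{eq:rho}.

\paragraph{Decomposing the linear statistic.}
By direct expansion and \eqref{eq:split},
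\begin{align*}
\sqrt\delta\,(r_l-\sqrt\delta)&=\tfrac12(S_{ll}-\delta)-\tfrac12\|P_{l-1}\bd^l\|_N^2-\tfrac12(r_l-\sqrt\delta)^2,\\
\sqrt\delta\,\nu_l&=\la\bn^{k+1}-\bn^l,\bd^l\ra_N-\la\bn^{k+1}-\bn^l,P_{l-1}\bd^l\ra_N+(\sqrt\delta-r_l)\nu_l.
\end{align*}
Multiply by $\alpha_l$ and sum. When \eqref{eq:onE} and \eqref{eq:nu} hold, we obtain
\[
\sqrt\delta\,\la\alpha,\rho-\bar\rho\ra=T_1-T_2+O(\delta),
\]
where
\[
T_1=\sum_{l=1}^k\alpha_l\Big(\tfrac12(S_{ll}-\delta)+\la\bn^{k+1}-\bn^l,\bd^l\ra_N\Big),\qquad T_2=\sum_{l=1}^k\alpha_l\la\bn^{k+1}-\bn^l,P_{l-1}\bd^l\ra_N.
\]
The term $T_1$ has mean zero, and equals $\frac1N\sum_i(Y_i-\E Y_i)$ for the independent variables
\[
Y_i=n_i^{k+1}\sum_l\alpha_ld_i^l-\sum_l\alpha_ln_i^{l-1}d_i^l-\frac12\sum_l\alpha_l(d_i^l)^2.
\]
By \eqref{eq:burk}, $\|Y_i\|_{L^r}\le4r$ for $r\ge2$. Proposition~\ref{prop:conc}(c) shows that $|T_1|\le\delta$ is likely.

\paragraph{The term $T_2$.}
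Exchanging the order of summation gives
\[
T_2=\sum_{j=2}^{k+1}\la\bd^j,\bu^j\ra_N,\qquad\bu^j=\sum_{l<j}\alpha_lP_{l-1}\bd^l.
\]
Here $\bu^j$ is $\cG_{j-1}$-measurable. Given $\cG_{j-1}$, the coordinates of $\bd^j$ are independent and centered, and each lies in an interval of length $2$. By Hoeffding's lemma, for every real $a$,
\[
\E\exp\Big(aT_2-\frac{a^2}{2N}\sum_j\|\bu^j\|_N^2\Big)\le1.
\]
Consequently, for any constant $C_3>0$,
\begin{equation}\label{eq:azuma}
\PP\Big[|T_2|\ge\delta,\ \sum_j\|\bu^j\|_N^2\le C_3\Big]\le2e^{-\lambda/(2C_3)}.
\end{equation}
It remains to bound $\sum_j\|\bu^j\|_N^2$. In the basis $(\be^m)$,
\[
\|\bu^j\|_N^2=\sum_{m=1}^k\psi_{mj}^2,\qquad\psi_{mj}=\Big\la\be^m,\sum_{m<l<j}\alpha_l\bd^l\Big\ra_N.
\]
Given $\cG_m$, the coordinates of $\sum_{m<l<j}\alpha_l\bd^l$ are independent and centered. By Burkholder's inequality their conditional $L^r$ norms are at most $2r$. On $\cE_m$, apply Proposition~\ref{prop:conc}(b) conditionally, with coefficient vector $\be^m/N$. This gives
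\[
\|\psi_{mj}1_{\cE_m}\|_{L^{2\lambda}}\le C\Big(\sqrt{\frac\lambda N}+\frac\lambda{N\delta}\Big)\le C\delta.
\]
Summing over the $k^2$ pairs $(m,j)$ shows that $\sum_{m,j}\psi_{mj}^21_{\cE_m}$ has $L^\lambda$ norm at most $Ck^2\delta^2\le C$. By \eqref{eq:sup}, this sum equals $\sum_j\|\bu^j\|_N^2$ on $\cE$. Hence $\sum_j\|\bu^j\|_N^2\le C_3$ is likely for a suitable $C_3$, and \eqref{eq:azuma} shows that $|T_2|\le\delta$ is likely. This proves the second inequality of \eqref{eq:rho}. \qed

\end{document}
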